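# An Additive Partition Theorem and Lower Bounds for Order-Preserving Linearizations of Bilinear Knapsack Problems

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

This paper studies how many new variables a mixed integer linear program needs in order to reproduce the values, or merely the ranking, of the feasible solutions of a 0-1 bilinear knapsack problem. The problem, introduced by Konno [12], is

$$(BK)\qquad \text{maximize }\ \phi(x,y)=\sum_{i=1}^m c_ix_i+\sum_{j=1}^n d_jy_j+\sum_{i=1}^m\sum_{j=1}^n c_{ij}x_iy_j\quad\text{subject to } x\in X_0,\ y\in Y_0,$$

where

$$X_0=\Big\{x\in\{0,1\}^m \Bigm| \sum_i a_ix_i\le a_0\Big\},\qquad Y_0=\Big\{y\in\{0,1\}^n \Bigm| \sum_j b_jy_j\le b_0\Big\}.$$

The data are integers, and the $a_i$ and $b_j$ are positive.

Konno motivates his cutting plane algorithm by the size of the standard linear reformulation, which has $mn$ new 0-1 variables [12, Appendix A-2]. Glover's method [4] needs only $m$ new continuous variables. One might hope to do much better with general integer variables. A single such variable can test a parity, and two can read a chosen digit out of a very long number. One might also hope to gain by distorting the objective values while keeping their order.

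Earlier lower bounds do not exclude these possibilities. Jeroslow [8] and Kaibel and Weltge [9] treat formulations without new variables. Hildebrand, Weismantel and Zenklusen [7] and Cevallos, Weltge and Zenklusen [1] bound the total number of integer variables in a description of a polytope, and the original 0-1 variables count toward that total. Walter [16] counts new variables, but requires them to be 0-1 valued and to represent the objective exactly.

We allow $k$ new variables, each continuous or general integer, and $M$ inequalities with arbitrary real coefficients. The reformulation may depend on the instance in any way. It is called *exact* if it preserves the value of every feasible solution, and *ordinal* if it preserves every strict inequality between two such values. Suppose that $m=n$, that each capacity is at least half of the total weight, and that $n^2\le M\le 2^n$. With logarithms to base 2, our results are as follows.

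* Every instance has an exact reformulation with $O(n/\log M)$ new variables.
* Every ordinal reformulation of $\phi=\sum_j2^jx_jy_j$ has $\Omega(n/\log M)$ new variables. This objective lies in the simplest class of [12, Section 4]. The same bound holds for almost all purely bilinear objectives with $n$-bit coefficients.
* Let $\log M/\log n\to\infty$ and $\log M=o(n)$. For exact reformulations of instances of polynomial length, the worst-case number of new variables lies between $(\frac12-o(1))n/\log M$ and $(1+o(1))n/\log M$. It equals the latter if the constraints must have integer coefficients of $M^{o(1)}$ digits.

Thus, with polynomially many constraints, Glover's number of variables can be reduced by a factor of order $\log n$, and in the worst case by no more.

If all new variables are continuous, linear programming duality splits the value function into at most about $M^k$ affine pieces. Our main theorem is a substitute for this fact when integer variables are present. It splits the value function of any mixed integer program with 0-1 parameters into *additive* pieces. Their number is a polynomial raised to the power $k$, whatever the size of the coefficients.

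The closest earlier results are the partition theorems of Kannan [10] and of Eisenbrand and Shmonin [3]. These are algorithmic and cover a whole polyhedron of right hand sides, which ours does not. However, the bound of [3, Theorem 4.1] depends on the encoding length and is at least doubly exponential in $k$, so it is too large for our purpose.

Section 2 states the partition theorem and Section 3 proves it. Section 4 derives the lower bounds. The Appendix sharpens the count for coefficients of bounded length.

## 2. Linear Models and Additive Partitions

Put $q=m+n$, $p=(x,y)$ and $S=X_0\times Y_0$.

**Definition.** A *linear model* on $S$ with $k\ge1$ new variables and $M$ constraints is a program

$$f(p)=\max\{\,g_0(p)+gw\mid Bw\le\beta(p),\ w\in W\,\}\tag{2.1}$$

whose maximum is attained for every $p\in S$. Here $B$ is an $M\times k$ matrix, $g_0$ and $\beta$ are affine, and all coefficients are real. The set $W$ is a product of $k$ factors, each equal to $\mathbb Z$ or $\mathbb R$. The model is *exact* if $f=\phi$ on $S$. It is *ordinal* if $\phi(p)<\phi(p')$ implies $f(p)<f(p')$ for all $p,p'\in S$.

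The constraints defining $S$ are not counted. A new 0-1 variable is an integer variable with two bounds. The upper bound comes from applying the idea of [4] to groups of variables.

**Theorem 1.** For $1\le k\le m$, every BK has an exact model with $k$ continuous new variables and at most $k2^{\lceil m/k\rceil}$ constraints.

Proof: Divide $\{1,\dots,m\}$ into groups $G_1,\dots,G_k$ of size at most $\lceil m/k\rceil$, and let $K=\max_i\sum_j|c_{ij}|$. For each $t$ and each $\xi\in\{0,1\}^{G_t}$ impose

$$w_t\le\sum_{i\in G_t}\sum_j c_{ij}\xi_iy_j+K\sum_{i\in G_t}|x_i-\xi_i|.\tag{2.2}$$

This is linear, since $|x_i-\xi_i|$ is $x_i$ or $1-x_i$. The right hand side is smallest when $\xi$ agrees with $x$. Hence maximizing $\sum c_ix_i+\sum d_jy_j+\sum w_t$ over $w$ gives $\phi(x,y)$. ||

**Definition.** Let $r\ge2$. A function $F$ on $S$, with real or vector values, is *$r$-additive* on $U\subset S$ if

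$$\sum_{t=1}^rp^t=\sum_{t=1}^r\bar p^{\,t}\quad\Longrightarrow\quad\sum_{t=1}^rF(p^t)=\sum_{t=1}^rF(\bar p^{\,t})\tag{2.3}$$

whenever all $p^t,\bar p^{\,t}$ lie in $U$. We write $N_r(F)$ for the least number of sets in a partition of $S$ such that $F$ is $r$-additive on each set.

In additive number theory, a map satisfying (2.3) is called a Freiman homomorphism of order $r$.

**Theorem 2.** For every $S\subset\{0,1\}^q$, every linear model (2.1) on $S$ and every $r\ge2$,

$$N_r(f)\le(M+2k)^{2k}(qkr)^{O(k)},$$

where the implied constant is absolute.

Call a model *regular* if $W=\mathbb Z^k$ and, for each $p\in S$, the polyhedron $\{w\mid Bw\le\beta(p)\}$ is bounded, the optimal solution $w(p)$ is unique, and $Bw(p)<\beta(p)$ in every row.

**Lemma 3.** Theorem 2 follows if $N_r(w)\le M^{2k}(qkr)^{O(k)}$ holds for regular models.

Proof: As $S$ is finite, we can add $2k$ bounds on the variables without changing $f$. Let $K$ exceed the sum of the absolute values in each row of $B$. For a positive integer $t$, restrict the continuous variables to multiples of $1/t$, and increase each right hand side by $K/t$. Call the new value function $f_t$. Rounding an optimal solution of (2.1) gives $\liminf f_t\ge f$, and compactness gives $\limsup f_t\le f$.

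The feasible sets of the new model are finite. A further small increase of the right hand sides leaves them unchanged and makes all slacks positive. A small generic change of $g$ singles out, for each $p$, one of the solutions optimal for $g$. After rescaling the variables the model is regular, and $f_t$ is $r$-additive wherever its optimal solution is.

Each $f_t$ therefore has a partition of the required size. One partition of $S$ occurs for infinitely many $t$, and (2.3) passes to the limit. ||

## 3. Construction of an Additive Partition

Throughout this section the model is regular. We need two tools. The first is the flatness theorem, in the form proved by Kannan and Lovász [11].

*There is a number $\omega=O(k^2)$ with the following property. Let $\Gamma$ be a lattice of full rank in a space of dimension between 1 and $k$. If a compact convex set $Q$ misses a translate of $\Gamma$, then some nonzero linear function, integer valued on $\Gamma$, varies by at most $\omega$ on $Q$.*

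Sets without interior are covered by enlarging them slightly. The second tool says that an affine function of 0-1 variables has few orders of magnitude. It is a version of a lemma of Goemans reported by Radzik [14].

**Lemma 4.** Let $\theta$ be an affine function on $\{0,1\}^D$ and let $0<\eta\le1/2$. There is a set $T$ of $O(D^3/\eta)$ numbers such that, for every $\xi\in\{0,1\}^D$, some $\hat\theta\in T$ satisfies

$$0\le\hat\theta-\theta(\xi)\le\eta|\theta(\xi)|.$$

Proof: List the vectors $(1,\xi)$ in nondecreasing order of $|\theta(\xi)|$. Mark each vector which is not in the span of its predecessors. At most $D+1$ are marked. Every vector is a combination of marked vectors not later than itself, and by Cramer's rule the coefficients have absolute value at most $(D+1)!$. If $\theta^*$ is the value at the last marked vector not later than $(1,\xi)$, then

$$|\theta^*|\le|\theta(\xi)|\le(D+2)!\,|\theta^*|.$$

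Take for $T$ the numbers $\pm(1+\eta)^i|\theta^*|$, for all marked values $\theta^*$ and all integers $0\le i\le1+\log_{1+\eta}(D+2)!$. ||

Let $\sigma_i(p)=\beta_i(p)-B_iw(p)>0$ be the slack of row $i$. By boundedness, $B$ has rank $k$. For each $p$, choose a set $I$ of $k$ rows maximizing the absolute determinant of the vectors $B_i/\sigma_i(p)$, $i\in I$. This divides $S$ into at most $M^k$ groups. Fix one group and number the rows so that $I=\{1,\dots,k\}$.

We use the coordinates $z=\beta_I(p)-B_Iw$, and put $\Lambda=B_I\mathbb Z^k$. In these coordinates:

* the integer points form the translate $\beta_I(p)+\Lambda$;
* the optimal solution is $s(p)=(\sigma_1(p),\dots,\sigma_k(p))$;
* the slack of row $i$ is $\alpha_i(p)+\gamma_iz$, where $\gamma_i=B_iB_I^{-1}$ and $\alpha_i$ is affine;
* the objective is $\bar gz$ plus a function of $p$, where $\bar g=-gB_I^{-1}$.

Define the norm $\|v\|_p=\max_l|v_l|/s_l(p)$. The choice of $I$ and Cramer's rule give $|\gamma_{il}|s_l(p)\le\sigma_i(p)$ for all $i,l$. Consequently

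$$|\gamma_iv|\le k\sigma_i(p)\|v\|_p,\qquad|\alpha_i(p)|\le(k+1)\sigma_i(p).\tag{3.1}$$

The next lemma forms classes in which a neighborhood of each optimal solution satisfies the inequalities of every member.

**Lemma 5.** The group can be divided into $M^k(2qk)^{O(k)}$ classes with the following property. If $p,p'$ lie in one class and $\|v\|_p\le1/(2k)$, then $z=s(p)+v$ satisfies $\alpha_i(p')+\gamma_iz\ge0$ for all $i$.

Proof: Apply Lemma 4 to $-\alpha_i$ with $\eta=1/(2k+2)$, obtaining a set $T_i$. Let $\bar\gamma_i$ have the entries $\gamma_{il}-|\gamma_{il}|/(2k)$. Then, by (3.1),

$$\bar\gamma_is(p)=\min\{\gamma_i(s(p)+v)\mid\|v\|_p\le1/(2k)\}\ \ge\ -\alpha_i(p)+\sigma_i(p)/2.$$

Put $p$ and $p'$ in the same class if $s(p)$ and $s(p')$ satisfy the same inequalities among

$$\bar\gamma_iz\ge\tau,\qquad\tau\in T_i,\quad i=1,\dots,M.$$

A family of $A$ half spaces in $\mathbb R^k$ produces at most $(A+1)^k$ membership patterns. Here $A=O(Mq^3k)$, which gives the number of classes.

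Now let $p,p'$ be in one class. By Lemma 4 and (3.1), some $\tau\in T_i$ satisfies

$$-\alpha_i(p')\le\tau\le-\alpha_i(p')+\sigma_i(p')/2\le\bar\gamma_is(p').$$

Hence $\gamma_i(s(p)+v)\ge\bar\gamma_is(p)\ge\tau\ge-\alpha_i(p')$. ||

We shall refine each class until $s(p)$ is nearly constant on every part, in the sense of relative error. Lemma 4 cannot be applied directly, because $s(p)$ is not affine in $p$. Instead we locate $s(p)$ one dimension at a time, along flat lattice directions as in Lenstra's method [13]. The point is to do so with only a polynomial number of branches per dimension, on average. Put

$$\varepsilon=\frac1{4rk^2},\qquad\eta=\frac{\varepsilon}{8k^2}.$$

After $j$ rounds, each current part $U$ carries the following data, common to all its members:

* a $j\times k$ matrix $H$, whose rows are integer valued on $\Lambda$, and a set $J$ of $j$ linearly independent columns of $H$;
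* a point $\bar z$ and vectors $e^1,\dots,e^j$ in $\mathbb R^k$;
* a list of 0-1 valued functions on $U$, called *bits*, which includes the coordinates of $p$;
* functions $t_1,\dots,t_j:U\to[-1,1]$, each affine in the bits.

Let $V$ be the kernel of $H$. For $l\notin J$, let $u^l$ be the vector of $V$ which agrees outside $J$ with the $l$-th unit vector. Write

$$e(p)=\sum_{i=1}^jt_i(p)e^i,\qquad z(p)=s(p)-e(p).$$

We maintain three conditions for every $p\in U$:

$$z(p)\in\bar z+V,\tag{3.2}$$
$$\|e^i\|_p\le\varepsilon,\qquad i=1,\dots,j,\tag{3.3}$$
$$s_l(p)\|u^l\|_p\le k,\qquad l\notin J.\tag{3.4}$$

**Procedure REFINE**

Step 0. Let $U$ be a class of Lemma 5. Put $j=0$, $J=\emptyset$, $V=\mathbb R^k$ and $\bar z=0$. The bits are the coordinates of $p$.

Step 1. If $j=k$, stop. Otherwise choose a row vector $h$, integer valued on $\Lambda$ and not identically zero on $V$, such that $hz(p)$ varies by at most $2\omega$ on $U$.

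Step 2. Append bits so that $hz(p)$ becomes affine in the bits.

Step 3. Replace $\bar z$ by the point of $\bar z+V$ which vanishes outside $J$. Apply Lemma 4 to $\theta(p)=h(z(p)-\bar z)$. For each $p$, choose an approximation $\hat\theta\in T$ as in that lemma and an index $l\notin J$ maximizing $s_l(p)|hu^l|$. Split $U$ according to $(\hat\theta,l)$.

Step 4. On each part put $u=u^l/(hu^l)$ and

$$e^{j+1}=2\eta\hat\theta u,\qquad t_{j+1}(p)=\frac{\theta(p)-\hat\theta}{2\eta\hat\theta},$$

with $t_{j+1}=0$ if $\hat\theta=0$. Replace $\bar z$ by $\bar z+\hat\theta u$, append $h$ to $H$, add $l$ to $J$, and increase $j$ by 1.

Step 5. For each $p$, as long as $s_l(p)|u^l_i|>ks_i(p)$ for some $i\in J$ and $l\notin J$, exchange $i$ for $l$ in $J$ and recompute the $u^l$. Split the part according to the sequence of exchanges, and return to Step 1 with each resulting part.

Conditions (3.2)–(3.4) hold after Step 0. In the next three lemmas we assume inductively that they hold at the start of a round.

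**Lemma 6.** The vector $h$ of Step 1 exists.

Proof: Let $Q$ be the convex hull of $\{z(p)\mid p\in U\}$, and let $p^0$ minimize $\bar gz(p)$ over $U$. For each $p\in U$,

$$z(p)+e(p^0)=s(p)+\big(e(p^0)-e(p)\big),\qquad\|e(p^0)-e(p)\|_p\le2k\varepsilon\le1/(2k).$$

By Lemma 5 and convexity, all of $Q+e(p^0)$ satisfies the inequalities belonging to $p^0$. Each point of this set is at least as good as $s(p^0)=z(p^0)+e(p^0)$. Since the optimum is unique, $z(p^0)$ is the only point of $z(p^0)+\Lambda$ in $Q$.

The rows of $H$ are integer valued on $\Lambda$, so $\Lambda\cap V$ has full rank in $V$. By (3.2), $Q-z(p^0)$ lies in $V$. It misses every nonzero coset of $2(\Lambda\cap V)$ in $\Lambda\cap V$. Apply the flatness theorem to $2(\Lambda\cap V)$ and double the resulting function. This gives a nonzero linear function on $V$ which is integer valued on $\Lambda\cap V$ and varies by at most $2\omega$ on $Q-z(p^0)$. A basis of $\Lambda\cap V$ extends to a basis of $\Lambda$, so the function extends to the required $h$. ||

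**Lemma 7.** Step 2 can be carried out so that there are never more than $O(q+k^2)$ bits.

Proof: Suppose there are $D$ bits at present. We have $hs(p)\in h\beta_I(p)+\mathbb Z$, and both $h\beta_I(p)$ and $he(p)$ are affine in the bits. Hence

$$hz(p)=F(p)+\nu(p),$$

where $F$ is affine in the bits and $\nu(p)$ is an integer. Moving integer parts into $\nu$, we may assume that all coefficients of $F$ lie in $[0,1)$. Then $F$ varies by at most $D$, so $\nu$ varies by at most $D+2\omega$.

Append the binary digits of $\nu(p)-\min_U\nu$. This makes $hz(p)$ affine in the bits, at a cost of at most $\lceil\log(D+2\omega+1)\rceil$ new bits. Starting from $D=q$, and with $\omega=O(k^2)$, the $k$ increments keep $D=O(q+k^2)$. ||

The count of exchanges below is the volume argument that Gu and Eisenstat [5] use for rank-revealing factorizations.

**Lemma 8.** Each round restores (3.2)–(3.4). For each $p$, there are at most $k/2$ exchanges in all rounds together.

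Proof: In Step 3 we have $z(p)-\bar z=\sum_{l\notin J}z_l(p)u^l$, and $|z_l(p)|\le2s_l(p)$ by (3.3). The chosen index $l$ therefore satisfies $hu^l\ne0$ and

$$|\theta(p)|\le2k\,s_l(p)|hu^l|.$$

Also $|\theta(p)|/2\le|\hat\theta|\le2|\theta(p)|$. It follows that $t_{j+1}$ takes values in $[-1,1]$. It is affine in the bits because $\hat\theta$ is constant on the part. By (3.4),

$$\|e^{j+1}\|_p\le4\eta|\theta(p)|\frac{\|u^l\|_p}{|hu^l|}\le8\eta k^2=\varepsilon,$$

which is (3.3). Step 4 subtracts $\theta(p)u$ from $z(p)-\bar z$. The result lies in the old $V$ and is annihilated by $h$, which gives (3.2). Condition (3.4) is the stopping rule of Step 5.

To count exchanges, fix $p$, and obtain $H_p$ from $H$ by multiplying each column $l$ by $s_l(p)$. Consider

$$\mu=\frac{|\det(H_p)_J|}{\sqrt{\det(H_pH_p^{\mathsf T})}}.$$

Initially $\mu=1$, and $\mu\le1$ throughout by the Cauchy–Binet formula. By Cramer's rule, an exchange multiplies $\mu$ by $s_l(p)|u^l_i|/s_i(p)>k$.

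When $h$ is appended, subtract from it the combination of earlier rows which agrees with it on the old set $J$. This changes neither determinant. After scaling, the resulting row is zero on the old $J$ and has the entries $s_l(p)hu^l$ elsewhere. Step 3 selected an entry of largest absolute value, say $\Delta>0$. Thus Step 4 multiplies the numerator of $\mu$ by $\Delta$ and the denominator by at most $\sqrt k\,\Delta$. In particular the columns $J$ stay independent.

The $k$ executions of Step 4 together divide $\mu$ by at most $k^{k/2}$. For $k\ge2$ this leaves room for at most $k/2$ exchanges. For $k=1$ no exchange is possible. ||

**Proof of Theorem 2.** Within a class, a final part is determined by a word of at most $2k$ letters. Each letter records either an exchange, or the index $l$ and the position of $\hat\theta$ in the current set $T$. By Lemmas 4 and 7 the alphabet has size $(qkr)^{O(1)}$. Counting groups, classes and words gives at most $M^{2k}(qkr)^{O(k)}$ final parts.

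On a final part $V=\{0\}$, so $s(p)=\bar z+e(p)$. Take points of this part with $\sum p^t=\sum\bar p^{\,t}$, and put

$$\delta=\sum_ts(p^t)-\sum_ts(\bar p^{\,t})=-B_I\Big(\sum_tw(p^t)-\sum_tw(\bar p^{\,t})\Big).$$

The second equality holds because $\beta_I$ is affine. Hence $\delta\in\Lambda$. By (3.3), $\|\delta\|_{p^1}\le2rk\varepsilon=1/(2k)$.

By Lemma 5, both $s(p^1)+\delta$ and $s(p^1)-\delta$ represent feasible integer solutions for $p^1$. One of them is at least as good as $s(p^1)$, so uniqueness forces $\delta=0$. Thus $w$ is $r$-additive on every final part, and Lemma 3 completes the proof. ||

## 4. Lower Bounds for Ordinal and Exact Models

We now show that models of BK need exponentially many additive pieces. For $U\subset X_0\times Y_0$, write $U_x=\{y\mid(x,y)\in U\}$.

**Definition.** A subset of $Y_0$ is *concordant* for $x,x'\in X_0$ if it contains no $y,y'$ with

$$\phi(x,y)<\phi(x,y')\quad\text{and}\quad\phi(x',y')<\phi(x',y).\tag{4.1}$$

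Let $\kappa(x,x')$ be the largest size of a concordant set, and put

$$\rho=\frac1{|X_0|^2|Y_0|}\sum_{x,x'\in X_0}\kappa(x,x').$$

**Lemma 9.** Every ordinal model satisfies $N_2(f)\ge\rho^{-1/2}$.

Proof: Let $f$ be 2-additive on $U$. If $y,y'\in U_x\cap U_{x'}$, then

$$f(x,y)+f(x',y')=f(x,y')+f(x',y).$$

Under (4.1) the left side would be smaller than the right. Hence $U_x\cap U_{x'}$ is concordant. By the Cauchy–Schwarz inequality,

$$\frac{|U|^2}{|Y_0|}\le\sum_{x,x'}|U_x\cap U_{x'}|\le\rho|X_0|^2|Y_0|.$$

So $U$ contains at most a fraction $\rho^{1/2}$ of $S$. ||

**Theorem 10.** Let $m=n$, $|X_0|,|Y_0|\ge2^{n-1}$ and $\phi=\sum_{j=1}^n2^jx_jy_j$. Every ordinal model satisfies $N_2(f)\ge\frac14(8/7)^{n/2}$.

Proof: Given $x,x'$, let $A=\{j\mid x_j>x'_j\}$ and $A'=\{j\mid x_j<x'_j\}$. Fix the coordinates of $y$ outside $A\cup A'$. Then $\phi(x,y)$ is an injective function of the coordinates in $A$ alone, and $\phi(x',y)$ is an injective function of those in $A'$ alone.

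The members of a concordant set having the fixed coordinates thus form a chain in a $2^{|A|}\times2^{|A'|}$ grid. There are at most $2^{|A|}+2^{|A'|}$ of them. Therefore

$$\kappa(x,x')\le2^{n-|A'|}+2^{n-|A|}.$$

Summing over all pairs of 0-1 vectors gives $2\cdot7^n$. Hence $\rho\le16(7/8)^n$, and Lemma 9 applies. ||

This behavior is typical, and it depends on the constraints only through the number of feasible points.

**Theorem 11.** Let $c_i=d_j=0$, and let the $c_{ij}$ be independent and uniform on $\{1,\dots,R\}$, where $R\ge2^n$. Put $P=\min(|X_0|,|Y_0|)$. With probability at least $1-10mnP^{-1/8}$, every ordinal model satisfies $N_2(f)\ge P^{1/16}$.

Proof: Let $x,x'$ be distinct and nonzero, hence linearly independent. The points $\pi(y)=(\phi(x,y),\phi(x',y))$ lie in $[0,mnR]^2$. Divide this square into $K\times K$ equal cells, where $K=\lceil|Y_0|^{1/2}\rceil\le R$. Let $Z$ count the ordered pairs $(y,y')$, equal or not, whose images share a cell. The image of a concordant set meets at most $2K$ cells, so Cauchy–Schwarz gives $\kappa(x,x')^2\le2KZ$.

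For $y\ne y'$, choose $j$ with $y_j\ne y'_j$. Choose also two indices $i,i'$ on which $x,x'$ are linearly independent. When all other coefficients are fixed, the map $(c_{ij},c_{i'j})\mapsto\pi(y)-\pi(y')\in\mathbb Z^2$ is injective. So the probability that $\pi(y)$ and $\pi(y')$ share a cell is at most

$$(2mnR/K+1)^2/R^2\le(3mn/K)^2.$$

Consequently $\mathbb E Z\le10m^2n^2|Y_0|$ and $\mathbb E\,\kappa(x,x')\le7mn|Y_0|^{3/4}$.

There are at most $3|X_0|$ other pairs $x,x'$. Therefore

$$\mathbb E\rho\le7mn|Y_0|^{-1/4}+3/|X_0|\le10mnP^{-1/4}.$$

By Markov's inequality, $\rho\le P^{-1/8}$ with the stated probability. Apply Lemma 9. ||

For exact models, additivity of higher order gives the best possible exponent.

**Theorem 12.** Let $r\ge2$, $c_i=d_j=0$ and $c_{ij}=(r+1)^{(i-1)n+j-1}$, so that $(c_{ij})$ has rank one. Then

$$N_r(\phi)\ge\left(\frac{2^r}{|X_0|}+\frac{(r+1)^{n/r}}{|Y_0|}\right)^{-1}.$$

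Proof: Let $\phi$ be $r$-additive on $U$. Call $x$ heavy if $|U_x|>(r+1)^{n/r}$. Suppose that $x^1,\dots,x^r$ are heavy and linearly independent. There are more than $(r+1)^n$ tuples in $U_{x^1}\times\dots\times U_{x^r}$, so two different tuples $(y^t)$ and $(\bar y^t)$ have the same sum. Additivity gives

$$\sum_t\phi(x^t,y^t)=\sum_t\phi(x^t,\bar y^t).$$

The digits of the left side in base $r+1$ are the entries of the matrix $\sum_tx^t(y^t)^{\mathsf T}$, and likewise on the right. Hence $\sum_tx^t(y^t-\bar y^t)^{\mathsf T}=0$. Independence forces $y^t=\bar y^t$ for all $t$, a contradiction.

The heavy vectors therefore span a space of dimension less than $r$, which contains fewer than $2^r$ points of $\{0,1\}^m$. Thus $|U|\le2^r|Y_0|+(r+1)^{n/r}|X_0|$. ||

We can now collect the bounds announced in the introduction.

**Theorem 13.** Let $m=n\to\infty$, $a_0\ge\frac12\sum_{i=1}^na_i$, $b_0\ge\frac12\sum_{j=1}^nb_j$ and $n^2\le M\le2^n$. Consider models with at most $M$ constraints.

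(i) Every instance has an exact model with $k=\lceil n/\lfloor\log(M/n)\rfloor\rceil=O(n/\log M)$.

(ii) Every ordinal model of $\sum_j2^jx_jy_j$ has $k=\Omega(n/\log M)$. The same holds with probability $1-2^{-\Omega(n)}$ for the random objective of Theorem 11.

(iii) There is an objective of rank one, with coefficients of $O(n^2\log n)$ digits, whose exact models all have

$$k\ge\frac{n-O(\sqrt n\log n)}{2\log M+O(\log n)}.$$

If the constraints have integer coefficients of absolute value at most $2^L$, $L\ge1$, the denominator may be replaced by $\log M+O(\log(nL))$.

Proof: Part (i) follows from Theorem 1. For (ii) and (iii) we may assume $k\le n$. Each 0-1 vector or its complement is feasible, so $|X_0|,|Y_0|\ge2^{n-1}$. For $2\le r\le n$, Theorem 2 gives

$$\log N_r(f)\le k\,(2\log M+O(\log n)).$$

With $r=2$, Theorems 10 and 11 give (ii). With $r=\lceil\sqrt n\rceil$, Theorem 12 gives $\log N_r(\phi)\ge n-O(\sqrt n\log n)$, and hence (iii). For the last assertion, use Theorem 14 of the Appendix in place of Theorem 2. ||

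We close with three remarks on the scope of these bounds.

First, the proof of Theorem 11 applies to arbitrary sets of 0-1 vectors. Take both sets to be the permutation matrices of order $t$. This is the bilinear assignment problem, which [12] singles out for further study. Here $P=t!$, so ordinal models with polynomially many constraints need $\Omega(t)$ new variables in the worst case. Conversely, $t$ variables and $t^2$ constraints suffice: use the rows as groups in (2.2), and keep only the unit vectors $\xi$.

Second, some requirement on non-optimal solutions is necessary. By [12, Theorem 11], an optimal solution of the problem in Theorem 10 can be found by putting $x=y$, with no new variables at all. Our bound shows that this economy is lost once the ranking of all feasible pairs must be kept.

Third, our hard objectives have coefficients of polynomial length but exponential magnitude. We do not obtain comparable bounds for coefficients of polynomial magnitude. In that case the level sets of $\phi$ already form a small additive partition, so a different method would be needed.

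## Appendix

### A-1. Models with Coefficients of Bounded Length

When the constraints have short coefficients, the slacks can be sorted by magnitude directly. This device comes from the vertex counts of Hayes and Larman [6] and of Cook, Hartmann, Kannan and McDiarmid [2].

**Theorem 14.** If $B$ and $\beta$ in (2.1) have integer coefficients of absolute value at most $2^L$, $L\ge1$, then

$$N_r(f)\le(M+2k)^k(qkrL)^{O(k)}.$$

Proof: Below, $L_1$ and $L_2$ denote integers bounded by polynomials in $q,k,L$. By [15, Theorem 10.2], each polyhedron $\{w\mid Bw\le\beta(p)\}$ is generated by points and integer rays whose entries have absolute value at most $2^{L_1}$. No ray increases the objective, since the maximum exists. Express an optimal solution using at most $k$ rays, and remove the integer parts of their multipliers. The result is still optimal. We may therefore add the bounds $|w_i|\le(k+1)2^{L_1}$.

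Let $w(p)$ be the lexicographically largest optimal solution. It is not the midpoint of two distinct feasible points of $W$. In particular, its continuous part is a vertex of the polytope obtained by fixing its integer part. By Cramer's rule, each slack is zero or lies in $[2^{-L_2},2^{L_2}]$.

There are finitely many vectors of the form $\Delta=\sum_{t=1}^rw(p^t)-\sum_{t=1}^rw(\bar p^{\,t})$. Choose $\tau>0$ smaller than every nonzero $|B_i\Delta|$. Let $\sigma_i(p)$ be the slack of row $i$ if that is positive, and $\tau$ otherwise. Define $I$, $\gamma_i$ and $\|\cdot\|_p$ from these numbers as in Section 3. The first inequality of (3.1) remains valid.

Classify $p$ by $I$, by which slacks in $I$ vanish, and by the integer parts of the logarithms to base $1+1/(rk)$ of the other slacks in $I$. The number of classes is as stated.

If $\sum p^t=\sum\bar p^{\,t}$ within one class, then $\|B_I\Delta\|_{p^1}\le1/k$. By (3.1), $|B_i\Delta|\le\sigma_i(p^1)$ for every $i$. For a row with zero slack, the choice of $\tau$ gives $B_i\Delta=0$. Hence both $w(p^1)+\Delta$ and $w(p^1)-\Delta$ are feasible, and so $\Delta=0$. ||

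---

**KEY WORDS**

bilinear knapsack problem, linearization, parametric integer programming, flatness theorem, lower bound

**ABSTRACT**

Consider a mixed integer linear program with $k$ variables, $M$ inequalities and arbitrary real coefficients, whose right hand side is affine in $q$ 0-1 parameters. We show that the parameter vectors at which its optimum is attained split into $(M+2k)^{2k}(qkr)^{O(k)}$ sets, on each of which the value function preserves equalities between sums of $r$ terms.

We apply this to bilinear knapsack problems with $n+n$ variables and capacities at least half of the total weights. For $n^2\le M\le2^n$, a linear reformulation with $M$ inequalities which preserves the strict order of all feasible solutions needs $\Theta(n/\log M)$ new variables in the worst case, even if these may be general integers. The lower bound holds for the objective $\sum_j2^jx_jy_j$ and for almost all purely bilinear objectives with $n$-bit coefficients.
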